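# Hidden Convexity in Patient Visit Itinerary Design with Independent Log-Concave Service Times

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A visit itinerary gives each patient an appointment at every stage of a tandem service system. When announced waiting costs less than unannounced waiting, the expected cost is in general neither convex nor submodular. The known exact methods have no polynomial time bound. We ask whether this difficulty is intrinsic. **Methodology/results:** We assume that service times are independent, with log-concave distribution functions, and that appointments after the first stage may be booked into overtime. We prove that the problem is then a convex program in the entry appointments and the *expected start times* of the later services. Among itineraries whose later appointments can be met with positive probability, every local minimum is global. An exactly optimal itinerary can be computed in polynomial time for any fixed number of stages. For arbitrarily many stages, we give a fully polynomial randomized scheme with additive error. Counterexamples show that none of the assumptions can simply be dropped. The convexity extends to arbitrary acyclic service networks and to convex waiting costs. **Managerial implications:** Under these assumptions, a clinic can price the two kinds of waiting differently and still certify optimality by a local test. It should plan expected start times and derive the quoted appointments from them.

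*Key words:* healthcare operations management, appointment scheduling, tandem systems, hidden convexity, total positivity

## 1. Introduction

Single-stage appointment scheduling is tractable largely because of convexity. The classical problem is a stochastic linear program (Denton and Gupta 2003), and its discrete version can be solved in polynomial time through L-convexity (Begen and Queyranne 2011). Many clinics, however, serve a patient in several stages and quote a time for each.

Liu, Wan, and Wang (2024), henceforth LWW, introduced an optimization model for such itineraries. Its central feature is that waiting before a quoted time is cheaper than waiting after it, for both patients and providers. LWW show that this distinction is the source of the value of later appointments, and that it destroys submodularity and L-convexity. They therefore use integer programming and concave minimization. In their experiments, the integer program is run under a one-hour limit already for two stages and fifteen patients. Their linear programming heuristic can cost substantially more than the optimum.

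We show that, for a broad class of service times, the nonconvexity disappears after a change of variables. Suppose that service times are independent and have log-concave distribution functions. Suppose also that the closing-time bound on appointments applies only at the entry station, with overtime charged everywhere. Our results are as follows.

1. **An exact convex reformulation.** Replace every appointment after the first stage by the expected start time of that service. The feasible region and the objective both become convex (Theorem 2). This holds for any numbers of stations and patients, heterogeneous distributions, and all cost rates admitted by LWW.
2. **Polynomial algorithms.** For a fixed number of stations, an optimal integer itinerary can be found in polynomial time (Theorem 3). For any number of stations, sampling gives an additive error $\epsilon$, in units of the largest cost rate, in expected time polynomial in the input and $1/\epsilon$ (Theorem 4).
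3. **Limits of the result.** Every service time whose distribution function is not log-concave produces a nonglobal local minimum in some instance with two patients and two stations. Dependence, or closing-time bounds at later stations, can do the same (Proposition 1).

The first two results rest on an inequality for arbitrary acyclic networks (Theorem 1). It also gives convexity for different patient routes with fixed service orders, and for convex waiting costs (Proposition 2). Both are directions raised by LWW.

The main obstacle is dependence created by the system itself. A patient and a provider reach their meeting along paths that share earlier services, so marginal distributions do not determine the cost. Our proof tracks the joint distribution of all completion times. It identifies a monotonicity property that survives both a random service and the adjustment needed to keep an expected start time fixed.

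Section 2 discusses earlier work, and Section 3 presents the model and the network inequality. Sections 4 and 5 give the reformulation and the algorithms. Section 6 examines the assumptions, Section 7 treats extensions, and Section 8 concludes. All proofs are in the Appendix.

## 2. Literature Review

The closest work is LWW. They establish discrete convexity when announced and unannounced time have equal rates, and they give counterexamples for unequal rates. Those counterexamples concern the appointment variables, so they are consistent with our results. Other tandem models, such as that of Kuiper and Mandjes (2015), choose only entry appointments. Mountakis et al. (2017) optimize release times in stochastic task networks by linear programming. The discount on announced waiting is what takes itinerary design outside such linear models.

A second stream concerns decisions truncated by random variables. The idea of using the mean of a truncated decision as the variable comes from inventory theory, notably Feng and Shanthikumar (2018). Chen et al. (2018) develop a different convexifying transformation, which Chen and Gao (2019) extend to positively dependent variables. In our setting, the truncating variables are completion times. Their joint distribution depends on earlier decisions, and the objective contains differences of expected maxima.

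Our proofs draw on multivariate total positivity (Karlin and Rinott 1980). One step adapts the characterization of the hazard rate order through ratios of expectations, due to Capéraà (1988). We prove the versions needed here. The rounding argument is the standard one behind the extension of Lovász (1983). The algorithms use the membership-oracle results of Grötschel et al. (1988) and Lee et al. (2018).

## 3. The Model

We use the model of LWW. Patients $k=1,\dots,K$ visit stations $n=1,\dots,N$, where $N\ge2$, and are served in index order. Patient $k$ has appointment $a_k^n$ and service time $\delta_k^n\in\{0,\dots,D\}$ at station $n$, where $D\ge1$. With $c_k^0=c_0^n=-\infty$, the patient's ready time, the provider's available time, the start time, and the completion time are

$$
r_k^n=\max\{a_k^n,c_k^{n-1}\},\quad v_k^n=\max\{a_k^n,c_{k-1}^n\},\quad s_k^n=\max\{r_k^n,v_k^n\},\quad c_k^n=s_k^n+\delta_k^n .
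$$

Regular waiting $s_k^n-r_k^n$ has cost rate $C_{W,k}$. Leisure waiting $r_k^n-c_k^{n-1}$, for $n\ge2$, has rate $C_{L,k}\in[0,C_{W,k}]$. Regular idling $s_k^n-v_k^n$ has rate $C_I^n$. Recoverable idling $v_k^n-c_{k-1}^n$, for $k\ge2$, has rate $C_R^n\in[0,C_I^n]$. Overtime beyond the integer closing time $T^n\ge0$ has rate $C_O^n\ge0$. After telescoping, the expected cost is

$$
\begin{aligned}
\Gamma(a)={}&\sum_k\mathbb E\Big[C_{L,k}\Big(s_k^N-a_k^1-\sum_{n<N}\delta_k^n\Big)+(C_{W,k}-C_{L,k})\sum_n(s_k^n-r_k^n)\Big]\\
&+\sum_n\mathbb E\Big[C_R^n\Big(s_K^n-a_1^n-\sum_{k<K}\delta_k^n\Big)+(C_I^n-C_R^n)\sum_k(s_k^n-v_k^n)+C_O^n(c_K^n-T^n)^+\Big].
\end{aligned}\tag{1}
$$

We study the problem

$$
\min\{\Gamma(a):\ a\text{ integer and nondecreasing in }k\text{ and }n,\ \ a_1^1=0,\ \ a_K^1\le T^1\}.\tag{P$^\circ$}
$$

Problem (P) of LWW also requires $a_k^n\le T^n$ for $n\ge2$. This is the only difference. Thus (P°) always gives a lower bound for (P), and it solves (P) whenever its solution meets those additional bounds.

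**Assumption 1.** *Service times are independent. The distribution function $F$ of each satisfies $F(l)^2\ge F(l-1)F(l+1)$ for every integer $l$.*

This is weaker than log-concavity of the probability mass function. Uniform, gamma, Weibull, and lognormal distributions all have log-concave distribution functions (Bagnoli and Bergstrom 2005). The property survives rounding to slots and conditioning on a maximum duration. Deterministic times are also allowed.

Let $\mathcal A$ be the set of real itineraries such that

$$
0=a_1^1\le\dots\le a_K^1\le T^1,\qquad \mathbb P(s_k^n=a_k^n)>0\quad\text{for all }k\text{ and }n\ge2 .\tag{2}
$$

We call these itineraries *attainable*. Write $M=NK$. Restricting attention to $\mathcal A$ loses nothing.

**Lemma 1.** *Suppose that service times are independent.*

1. *Any real itinerary satisfying the first condition in (2) can be made attainable without changing its entry appointments or start times, and without increasing its cost.*
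2. *Let $U$ be uniform on $[0,1)$. If $a\in\mathcal A$, then $\lfloor a+U\mathbf 1\rfloor\in\mathcal A$ and $\Gamma(a)=\mathbb E\,\Gamma(\lfloor a+U\mathbf 1\rfloor)$. The same identity holds for each expected start time.*
3. *Problem (P°) has value $\min_{\mathcal A}\Gamma$. It has an optimal solution in $\mathcal A$ whose entries are at most $M^2D$.*

### 3.1. Structural Properties

Consider a general network of services $1,\dots,m$ with bounded integer durations. Service $j$ has predecessors $P_j\subseteq\{1,\dots,j-1\}$. For $a\in\mathbb R^m$, define

$$
z_j=\max_{i\in P_j}c_i,\qquad s_j=\max\{a_j,z_j\},\qquad c_j=s_j+\delta_j,
$$

where an empty maximum is $-\infty$. For a vector of offsets $\tau\in(\mathbb Z\cup\{\infty\})^{j-1}$, let

$$
G_{j,\tau}(a)=\mathbb E\max\Big\{a_j,\ \max_{i<j}(c_i-\tau_i)\Big\}.
$$

Let $\tau^j$ equal $0$ on $P_j$ and $\infty$ elsewhere. Then $G_{j,\tau^j}=\mathbb Es_j$ and $G_{j,\infty}=a_j$. Expected ready and available times correspond to offsets between these two.

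Choose any set $J$ of services that have predecessors. Put $\sigma^j=\tau^j$ for $j\in J$ and $\sigma^j=\infty$ otherwise. Our new coordinates are

$$
x_j(a)=G_{j,\sigma^j}(a)=\begin{cases}\mathbb Es_j,&j\in J,\\ a_j,&j\notin J.\end{cases}
$$

Let $\mathcal G$ consist of the functions

$$
G_{j,\tau}\quad(\tau\le\sigma^j)\qquad\text{and}\qquad G_{j,\tau}-G_{j,\tau'}\quad(\sigma^j\le\tau\le\tau').\tag{3}
$$

The second family includes regular waiting and regular idling at the services in $J$. These are the terms that make (1) nonconvex.

**Theorem 1 (Network Inequality).** *Suppose that Assumption 1 holds. For any $a',a''\in\mathbb R^m$ and $\lambda\in[0,1]$, there is an $a\in\mathbb R^m$ such that*

$$
x(a)=\lambda x(a')+(1-\lambda)x(a''),\qquad g(a)\le\lambda g(a')+(1-\lambda)g(a'')\quad\text{for all }g\in\mathcal G .
$$

To interpret this, take $J$ as large as possible. Any lottery between two itineraries can then be replaced by one real-valued itinerary with the same expected start times. The replacement has no more expected regular waiting or regular idling at any service.

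## 4. Reformulation and Exact Solution Approach

### 4.1. A Convex Program in Expected Start Times

In the tandem system, set $x_k^1(a)=a_k^1$ and $x_k^n(a)=\mathbb Es_k^n$ for $n\ge2$.

**Theorem 2 (Hidden Convexity).** *Under Assumption 1, $x$ is a homeomorphism from $\mathcal A$ onto a convex set, and $\Gamma\circ x^{-1}$ is convex on that set. Hence (P°) is equivalent, through the rounding in Lemma 1, to the convex program*

$$
\min\{\Gamma(x^{-1}(y)):\ y\in x(\mathcal A)\}.
$$

Although $\Gamma$ need not be L-convex, the usual optimality test for L-convex functions is therefore valid.

**Corollary 1.** *Under Assumption 1, every local minimum of $\Gamma$ on $\mathcal A$ is global. An integer $a\in\mathcal A$ is optimal for (P°) if and only if no attainable itinerary $a\pm\mathbf 1_S$ is cheaper, where $\mathbf 1_S$ is the indicator vector of a set $S$ of services.*

### 4.2. A Polynomial-Time Algorithm

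The inverse of $x$ can be computed one service at a time. Once the earlier appointments are known, $a_j$ solves the monotone scalar equation $\mathbb E\max\{a_j,z_j\}=y_j$. This gives a membership test for the convex program, to which the ellipsoid method applies. The input consists of the closing times, rational cost rates, and rational probability mass functions listed on $\{0,\dots,D\}$.

**Theorem 3.** *Under Assumption 1, for each fixed $N$, a deterministic algorithm finds an exactly optimal solution of (P°) in polynomial time.*

The theorem concerns the true expected cost, although there may be $(D+1)^{NK}$ scenarios.

## 5. Approximation Solution Approach

The only step behind Theorem 3 that is exponential in $N$ is the exact evaluation of expectations. The membership test tolerates estimation errors, so simulation can replace that step. Let $\bar C$ be the largest cost rate.

**Theorem 4.** *Under Assumption 1, with $N$ part of the input, a randomized algorithm finds, with probability at least $2/3$, a feasible solution of (P°) within $\epsilon\bar C$ of optimal. Its expected running time is polynomial in the input size and $1/\epsilon$.*

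This algorithm does not solve a sample average problem. The empirical distribution of sampled scenarios generally violates independence, so Theorem 2 need not hold for it. We use samples only to estimate values of the true convex program.

## 6. The Role of the Assumptions

**Proposition 1.**

1. *Let $F$ be any distribution function on $\{0,\dots,D\}$ that is not log-concave. There is an instance with $N=K=2$, $\delta_1^1\sim F$, and all other service times deterministic, in which $\Gamma$ has a nonglobal local minimum on $\mathcal A$.*
2. *Such a minimum can also occur with $N=K=2$ and dependent service times whose marginals are uniform or deterministic.*
3. *With the bounds $a_k^n\le T^n$ at all stations, the continuous relaxation of (P) can have a nonglobal local minimum even for deterministic service times.*

By part 1, log-concavity of the distribution function is exactly the condition on individual service times that guarantees Corollary 1 in every instance.

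## 7. Model Extension

Theorem 1 does not use the tandem layout. Patients may skip stations, revisit them, or visit them in different orders, and a service may involve several providers. We need only fixed orders for all participants, with an acyclic precedence graph.

In such a network, let $\mathcal A'$ contain the itineraries $a\ge0$ with $\mathbb P(s_j=a_j)>0$ for all $j$. Use the coordinates $x_j=\mathbb Es_j$ for every service.

**Proposition 2.** *Under Assumption 1, $x$ maps $\mathcal A'$ homeomorphically onto a convex set. Let $\psi$ be convex, and let $\chi$ be convex and nondecreasing, both on $[0,\infty)$ and linear between consecutive integers. For $i\in P_j$, each of*

$$
\mathbb E\,\psi(s_j-c_i),\qquad \mathbb E\,\chi(s_j-\max\{a_j,c_i\}),\qquad \mathbb E\,\chi(s_j-a_j)
$$

*is a convex function of $x$ on this set.*

These terms price total waiting, unannounced waiting, and lateness. The first can make a long wait expensive even when it is announced. Upper bounds on any of them, such as a limit on each patient's expected unannounced wait, are convex constraints for real-valued itineraries.

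## 8. Concluding Remarks

Under Assumption 1, problem (P°) is convex in suitable coordinates despite its two types of waiting and idling. Interdependence among stages therefore does not by itself make itinerary design intractable.

Our algorithms establish polynomial complexity, and we have not tested them numerically. A practical method built on Corollary 1 is a natural next step. We also leave open the complexity, under Assumption 1, of instances with binding closing-time bounds at later stations. Our results do not cover pooled servers, or no-shows that affect several stages together.

## Appendix: Proofs of Analytical Results

### A.1. Proof of Lemma 1

Let $\underline\delta_i$ be the least possible duration of service $i$. For $i$ upstream of $j$, let $d_{ij}\ge0$ be the longest path length from $i$ to $j$ under these durations, excluding the duration of $j$. By independence, the second condition in (2) says that $a_j\ge a_i+d_{ij}$ for every such $i$. Thus $\mathcal A$ is closed and is defined by integer bounds on coordinates and their differences. Its members satisfy the order constraints of (P°).

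1. At stations $n\ge2$, replace $a_j$ by the maximum of $a_j$ and the least possible value of $z_j$. No start time changes. The quantities $r_k^n$, $v_k^n$, and $a_1^n$ can only increase, so (1) does not increase.

2. The map $t\mapsto\lfloor t+U\rfloor$ is nondecreasing, fixes integers, commutes with adding integers, and has mean $t$. It therefore preserves $\mathcal A$ and commutes with the recursions. The identities follow by linearity, using $(c_K^n-T^n)^+=\max\{c_K^n,T^n\}-T^n$.

3. Parts 1 and 2 reduce both problems to the integer points of $\mathcal A$. Suppose that two consecutive values $t<t'$ among the entries of such a point differ by more than $MD$. All services booked by time $t$ end by $t+MD\le t'-1$. Lower every appointment of value at least $t'$ by one. The ready, available, and start times of these services all fall by one. Attainability is preserved, and no term of (1) increases. Repeating this step leaves all entries at most $M^2D$, and there are finitely many such points. ∎

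### A.2. Proof of Theorem 1

Until the last step, we allow negative durations. We assume that each duration is integer, integrable, and bounded above, with a log-concave distribution function that is **positive on all of $\mathbb Z$**. The last step removes this assumption.

Completion times are bounded above near any given itinerary. An infinite offset or threshold may therefore be replaced there by a large finite one. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum.

#### Step 1: Adding one service time

**Lemma A.1.** *Let $\delta$ be such a duration, $Y$ a translate of $\mathbb Z$, $\alpha$ a real number, and $\mathcal T$ a partially ordered set. Let $A\ge0$ and $B>0$ be bounded functions on $\mathcal T\times Y$ such that*

*(a) $B$ is nondecreasing in $y$, and $B(t,y)/B(t,y')$ is nonincreasing in $t$ whenever $y\le y'$;*

*(b) $A/B$ is nonincreasing in $t$ for every $y$, and nonincreasing in $y$ on $\{y\ge\alpha\}$.*

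*Then*

$$
\Lambda(t,z)=\frac{\mathbb E\,A(t,z-\delta)}{\mathbb E[B(t,z-\delta)\,1\{z-\delta\ge\alpha\}]}
$$

*is nonincreasing in $t$ and in $z\in Y$.*

*Proof.* Let $p$ and $F$ be the mass function and distribution function of $\delta$.

First fix $z$, and split the numerator according to $y=z-\delta$. A value $y<\alpha$ contributes

$$
p(z-y)\,\frac{A(t,y)}{B(t,y)}\Big(\sum_{y'\ge\alpha}p(z-y')\frac{B(t,y')}{B(t,y)}\Big)^{-1},
$$

which is nonincreasing in $t$. The values $y\ge\alpha$ together contribute the mean of $A/B$ under weights proportional to $p(z-y)B(t,y)$. By (a), raising $t$ multiplies these weights by a nondecreasing function of $y$, and so shifts them stochastically upward. By (b), the mean does not increase.

Now fix $t$ and $z$, and put

$$
h(y)=\Lambda(t,z)B(t,y)1\{y\ge\alpha\}-A(t,y).
$$

Then $\mathbb Eh(z-\delta)=0$, and we must show that $\mathbb Eh(z+1-\delta)\ge0$.

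We have $h\le0$ below $\alpha$ and $\mathbb P(z-\delta\ge\alpha)>0$. Hence there is a least $y_0\ge\alpha$ with $h(y_0)\ge0$. By (a) and (b), $h$ is nonnegative and nondecreasing from $y_0$ onward. With $b_{y_0}=h(y_0)$ and $b_y=h(y)-h(y-1)\ge0$ for $y>y_0$, every $z'\in Y$ satisfies

$$
\mathbb Eh(z'-\delta)=\sum_{y<y_0}h(y)\,p(z'-y)+\sum_{y\ge y_0}b_yF(z'-y).\tag{4}
$$

The ratios $q_l=F(l+1)/F(l)\ge1$ are nonincreasing. Let $d=z-y_0$. For $l\le d$, we have $F(l+1)\ge q_dF(l)$. For $l>d$,

$$
p(l+1)=F(l)(q_l-1)\le q_{l-1}F(l-1)(q_{l-1}-1)\le q_d\,p(l).
$$

Since $h\le0$ in the first sum of (4), we obtain $\mathbb Eh(z+1-\delta)\ge q_d\,\mathbb Eh(z-\delta)=0$. ∎

#### Step 2: Total positivity

Let $\Phi_j(t;a)=\mathbb P(c_i\le t_i\text{ for all }i\le j)$, with $\Phi_0=1$. These probabilities are positive. We omit $a$ when it is fixed. When treating service $j$, write

$$
t[y]=t\wedge(\tau^j+y\mathbf 1),\qquad B_j(t,y)=\Phi_{j-1}(t[y]).
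$$

Independence gives

$$
\Phi_j(t,z)=\mathbb E[B_j(t,z-\delta_j)\,1\{z-\delta_j\ge a_j\}].\tag{5}
$$

A positive function $f$ is *log-supermodular* if $f(t\wedge t')f(t\vee t')\ge f(t)f(t')$.

**Lemma A.2.** *Let all thresholds range over one translate of $\mathbb Z$. Then $B_j$ and $\Phi_j$ are log-supermodular. If $a'\le a$, then $\Phi_j(t;a')/\Phi_j(t;a)$ is nonincreasing in $t$.*

*Proof.* We use induction on $j$, starting from $\Phi_0$. Observe that

$$
(t\wedge t')[y\wedge y']=t[y]\wedge t'[y'],\qquad (t\vee t')[y\vee y']\ge t[y]\vee t'[y'].
$$

Since $\Phi_{j-1}$ is nondecreasing and log-supermodular, so is $B_j$. In particular, $B_j$ satisfies (a).

Apply Lemma A.1 with $\alpha=a_j$, $B=B_j(\cdot\,;a)$, and $A=B_j(\cdot\,;a')1\{y\ge a_j'\}$. Condition (b) follows from the induction hypothesis and $a_j'\le a_j$. By (5), this proves the ratio statement.

Next fix $i<j$ and two values $t_i\le t_i'$. Let $B$ be $B_j$ with coordinate $i$ fixed at $t_i'$. Let $A$ be $B_j1\{y\ge a_j\}$ with that coordinate fixed at $t_i$. Log-supermodularity of $B_j$ gives (a) and (b). By Lemma A.1 and (5), $\log\Phi_j$ has increasing differences between coordinate $i$ and every other coordinate. This covers all pairs of coordinates, so $\log\Phi_j$ is supermodular. ∎

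#### Step 3: The sign of each kink

The hyperplanes on which some $a_i-a_j$, $i\ne j$, is an integer divide $\mathbb R^m$ into closed *cells*. Each $G_{j,\tau}$ is affine on each cell, because it is an expected maximum of appointments plus integers.

Fix a point $a$ on exactly one hyperplane, say $a_w-a_u\in\mathbb Z$ with $u<w$. Let $\partial_j^+$ and $\partial_j^-$ denote the right and left partial derivatives at $a$. Define the linear functional

$$
\mathcal Rg=\partial_w^+g-\sum_{j\ge w}\kappa_j\,\partial_j^-g .
$$

Choose $\kappa_w,\kappa_{w+1},\dots$ successively so that $\mathcal Rx_j=0$ for every $j$. This is possible because $x_j$ depends only on $a_1,\dots,a_j$ and $\partial_j^-x_j>0$. Step 4 shows that $\mathcal Rg$ measures the kink of $g$ in the new coordinates.

**Lemma A.3.** *$\mathcal Rg\ge0$ for all $g\in\mathcal G$.*

*Proof.* Let $H_{j,t}=\mathbb E\max_{i\le j}(c_i-t_i)^+$, viewed as a function of the itinerary, with $H_0=0$. Define

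$$
\beta_j(\tau)=\frac{\mathcal RG_{j,\tau}}{\Phi_{j-1}(\tau+a_j\mathbf 1)},\qquad \gamma_j(t)=\frac{\mathcal RH_{j,t}}{\Phi_j(t)} .
$$

By construction, $\beta_j(\sigma^j)=0$. We prove two statements by induction on $j$.

- **(B$_j$)** The function $\beta_j$ is nonincreasing.
- **(C$_j$)** If $\theta-a_i\notin\mathbb Z$ for all $i\le j$, then $\gamma_j$ is nonnegative and nonincreasing on $(\theta+\mathbb Z)^j$.

For $j<w$, both functions vanish.

*Proof of (B$_w$).* The right derivative of $G_{w,\tau}$ in $a_w$ is $\Phi_{w-1}(\tau+a_w\mathbf 1;a)$. The left derivative is the same probability with strict inequalities. Completion times lie in finitely many translates of $\mathbb Z$. Hence, for a small $\eta>0$ independent of $\tau$,

$$
\beta_w(\tau)=1-\kappa_w\frac{\Phi_{w-1}(\tau+a_w\mathbf 1;\,a+\eta\mathbf 1)}{\Phi_{w-1}(\tau+a_w\mathbf 1;\,a)} .
$$

Here $\kappa_w=\partial_w^+x_w/\partial_w^-x_w>0$, and the ratio is nondecreasing by Lemma A.2.

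*For $j>w$, (C$_{j-1}$) implies (B$_j$).* No difference $a_j-a_i$ with $i<j$ is an integer. Thus $\partial_j^-G_{j,\tau}=\Phi_{j-1}(\tau+a_j\mathbf 1)$. With $a_j$ held fixed, $G_{j,\tau}=a_j+H_{j-1,\tau+a_j\mathbf 1}$. It follows that

$$
\beta_j(\tau)=\gamma_{j-1}(\tau+a_j\mathbf 1)-\kappa_j .
$$

Now apply (C$_{j-1}$) with $\theta=a_j$.

*For $j\ge w$, (C$_{j-1}$) and (B$_j$) imply (C$_j$).* Fix $\theta$ as in (C$_j$). For thresholds $t,y$ with entries in $\theta+\mathbb Z$, let

$$
A(t,y)=\mathcal R\,\mathbb E\max\Big\{0,\ s_j-y,\ \max_{i<j}(c_i-t_i)\Big\}.
$$

The expectation is 1-Lipschitz in each appointment, so $A$ is bounded. Independence and dominated convergence give $\mathcal RH_{j,(t,z)}=\mathbb E\,A(t,z-\delta_j)$. There are two cases, since $y\ne a_j$.

If $y>a_j$, the expectation equals $H_{j-1,t[y]}$ near $a$. Therefore

$$
A(t,y)/B_j(t,y)=\gamma_{j-1}(t[y]).
$$

This is nonnegative and nonincreasing in both $t$ and $y$.

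If $y<a_j$, the expectation equals $G_{j,\tau}-y$ near $a$, where $\tau=(t-y\mathbf 1)\wedge\tau^j$. Therefore

$$
\frac{A(t,y)}{B_j(t,y)}=\beta_j(\tau)\cdot\frac{\Phi_{j-1}(t[y];\,a-(a_j-y)\mathbf 1)}{\Phi_{j-1}(t[y];\,a)} .
$$

Since $\tau\le\tau^j\le\sigma^j$, statement (B$_j$) shows that the first factor is nonnegative and nonincreasing in $t$. The second factor is positive and nonincreasing in $t$ by Lemma A.2.

Thus $A\ge0$, and (b) holds with $B=B_j$ and $\alpha=a_j$. Lemma A.1 and (5) give (C$_j$). This completes the induction.

Finally, consider the two families in (3). If $\tau\le\sigma^j$, then $\beta_j(\tau)\ge0$, so $\mathcal RG_{j,\tau}\ge0$. If $\sigma^j\le\tau\le\tau'$, then

$$
0\ge\beta_j(\tau)\ge\beta_j(\tau'),\qquad 0<\Phi_{j-1}(\tau+a_j\mathbf 1)\le\Phi_{j-1}(\tau'+a_j\mathbf 1).
$$

Hence $\mathcal RG_{j,\tau}\ge\mathcal RG_{j,\tau'}$. ∎

#### Step 4: From kinks to convexity

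Each $x_j$ depends only on $a_1,\dots,a_j$ and is strictly increasing in $a_j$. So the continuous map $x$ is injective, and it is a homeomorphism onto an open set $\mathcal X\subseteq\mathbb R^m$. The images of the cells form a locally finite polyhedral subdivision of $\mathcal X$.

Fix $g\in\mathcal G$ and a point $a$ as in Step 3. Two cells meet at $a$. Call them the lower and upper cells, according to the sign of the change in $a_w$ that enters them.

Let $\ell$ be the affine function with $g=\ell\circ x$ on the lower cell, and put $h=g-\ell\circ x$. Small decreases in any $a_j$ with $j\ge w$ stay in the lower cell, so $\partial_j^-h=0$ for these $j$. Since $\mathcal R$ annihilates constants and every $x_j$,

$$
\partial_w^+h=\mathcal Rh=\mathcal Rg\ge0 .
$$

On the upper cell, $h$ is affine and vanishes on the common facet. It is therefore nonnegative there. So $g\circ x^{-1}$ is convex across the image of this facet.

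Suppose that $\mathcal X$ is convex. Almost every segment in $\mathcal X$ avoids faces of codimension at least two and crosses facets transversally. Along such a segment, $g\circ x^{-1}$ is piecewise affine with nondecreasing slopes. By continuity, $g\circ x^{-1}$ is convex on $\mathcal X$.

It remains to prove that $\mathcal X$ is convex. We use induction on $m$, simultaneously for all choices of $J$. For $m=1$, we have $\mathcal X=\mathbb R$. Let $\mathcal X_0$ be the convex image associated with the first $m-1$ services.

- If $m\notin J$, then $\mathcal X=\mathcal X_0\times\mathbb R$ is convex. By the preceding paragraph, $\mathbb E\max\{a_m,z_m\}=G_{m,\tau^m}$ is convex on it. If $P_m\neq\emptyset$, letting $a_m\to-\infty$ shows that $\mathbb Ez_m$ is convex on $\mathcal X_0$.
- If $m\in J$, then $x_m$ ranges over $(\mathbb Ez_m,\infty)$ as $a_m$ ranges over $\mathbb R$. Thus $\mathcal X$ is the strict epigraph of $\mathbb Ez_m$. It is convex by the first case, applied to $J\setminus\{m\}$.

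Taking $a=x^{-1}(\lambda x(a')+(1-\lambda)x(a''))$ proves the theorem for positive distribution functions.

#### Step 5: Removing positivity

Given the original durations, let $\delta_j^\varepsilon=\delta_j-\xi_j1\{\delta_j=\underline\delta_j\}$. Here the $\xi_j$ are additional independent variables with $\mathbb P(\xi_j\ge l)=\varepsilon^l$ for integers $l\ge0$. The distribution function is unchanged from $\underline\delta_j$ onward, and its successive ratios up to that point equal $1/\varepsilon$. It is therefore positive and log-concave for small $\varepsilon$.

Each $G_{j,\tau}$ changes by at most $\sum_i\mathbb E\xi_i$, uniformly in $a$ and $\tau$. This bound tends to zero with $\varepsilon$.

Let $a^\varepsilon$ be the itinerary supplied by Step 4 for the perturbed durations. Its $x$-coordinates stay bounded as $\varepsilon\to0$. The nonnegative function $x_j-a_j=G_{j,\sigma^j}-G_{j,\infty}$ belongs to $\mathcal G$, so it also stays bounded at $a^\varepsilon$. Hence $a^\varepsilon$ has a convergent subsequence. Its limit satisfies all the required equalities and inequalities. ∎

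### A.3. Proofs of Theorem 2 and Corollary 1

Let $J$ consist of the services at stations $n\ge2$. For each station $n$, add a dummy service outside $J$, with duration zero, appointment $T^n$, and sole predecessor $(K,n)$.

Each expected term in (1) is an affine function of $x$ plus a nonnegative combination of members of $\mathcal G$:

- Every $\mathbb Es_j$ belongs to the first family in (3). For a dummy service, it equals $T^n$ plus expected overtime.
- Every $-a_j$ equals $(G_{j,\sigma^j}-G_{j,\infty})-x_j$.
- For $n\ge2$, both $\mathbb E(s_k^n-r_k^n)$ and $\mathbb E(s_k^n-v_k^n)$ have the form $G_{j,\tau^j}-G_{j,\tau'}$ with $\tau'\ge\tau^j$.
- For $n=1$, these two quantities are $\mathbb Es_k^1-a_k^1$ and $0$.

Take $a',a''\in\mathcal A$ and $\lambda\in[0,1]$. Theorem 1 gives an itinerary with the averaged $x$-coordinates and with cost at most $\lambda\Gamma(a')+(1-\lambda)\Gamma(a'')$. Its dummy appointments remain $T^n$. Its entry appointments are averages, so they satisfy (2). By part 1 of Lemma 1, we may take it in $\mathcal A$.

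The function $\mathbb Es_j$ is strictly increasing in $a_j$ from the least possible value of $z_j$ onward. Hence $x$ is injective on $\mathcal A$, and both convexity statements follow. Since $\mathcal A$ is closed and $0\le a\le x(a)$ on $\mathcal A$, the inverse is continuous. This proves Theorem 2 and the first claim of Corollary 1.

For the second claim, suppose that no attainable $a\pm\mathbf 1_S$ is cheaper than the integer itinerary $a$. If $b\in\mathcal A$ and $\|b-a\|_\infty<1/2$, every rounding $\lfloor b+U\mathbf 1\rfloor$ has the form $a\pm\mathbf 1_S$. Lemma 1 gives $\Gamma(b)\ge\Gamma(a)$. Thus $a$ is a local minimum, and hence a global one. The converse is immediate. ∎

### A.4. Proofs of Theorems 3 and 4

**The oracle results.** Let $\mathcal K\subset\mathbb R^d$ be compact and convex, lying between known concentric balls of radii $\varrho\le1\le R$. A *membership test with tolerance $\eta$* correctly asserts one of two things: that the query is within $\eta$ of $\mathcal K$, or that the $\eta$-ball around it is not contained in $\mathcal K$.

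Given such tests and $0<\zeta<\varrho/2$, one can find a point within $\zeta$ of $\mathcal K$ whose last coordinate exceeds the minimum over $\mathcal K$ by at most $O(\zeta R/\varrho)$. We use two versions of this fact.

- It can be done deterministically in oracle time polynomial in $d$ and the encoding lengths of the center, $\varrho$, $R$, and $\zeta$ (Grötschel et al. 1988, Section 4.3).
- It can be done with probability at least $1-\zeta$, in expected oracle time polynomial in $d$ and $\log(R/(\varrho\zeta))$. It suffices that the tests have tolerance and error probability $(\zeta\varrho/(dR))^{O(1)}$ (Lee et al. 2018, Theorems 14 and 15 of the arXiv version).

**The convex body.** The case $\bar C=0$ is trivial, so scale costs to make $\bar C=1$. Number the services $1,\dots,M$ station by station. Omit the constant coordinate $x_1^1$, and omit all entry coordinates if $T^1=0$.

Put $L=4M^2D$ and $\bar\Gamma=15M^3D$. If $a\in\mathcal A$ and $a\le L\mathbf 1$, all services end by $5M^2D$, and so $\Gamma(a)\le\bar\Gamma$. Define

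$$
\mathcal K=\{(x(a),\phi):\ a\in\mathcal A,\ x(a)\le L\mathbf 1,\ \Gamma(a)\le\phi\le\bar\Gamma+2\}.
$$

This set is compact and convex by Theorem 2. By Lemma 1, its least last coordinate is the optimal value $\Gamma^*$ of (P°).

Consider the point with $y_k^1=(k-1)/K$ in the retained entry coordinates, $y_j=3jMD$ for $j\in J$, and $\phi=\bar\Gamma+1$. Within distance $\varrho=1/(2K)$ of it, the itinerary $a=y$ starts every service in $J$ on time with certainty. Thus $a\in\mathcal A$ and $x(a)=y$, so this ball lies in $\mathcal K$. We may take $R=O(M^3D)$ and $d\le M$.

**The membership test.** Suppose that we can evaluate expectations to within $\eta/4$. On a query $(y,\phi)$, proceed as follows.

1. Reject if the entry coordinates violate (2), if some $y_j>L-\eta$, or if $\phi>\bar\Gamma+2$. Otherwise use the entry coordinates as appointments.
2. Process $j\in J$ in order. As $a_j$ increases from the least possible value of $z_j$, the 1-Lipschitz function $\mathbb Es_j$ increases from $\mathbb Ez_j$ and is at least $a_j$. Bisection therefore either certifies $\mathbb Ez_j>y_j$ or finds an attainable $a_j$ with $|\mathbb Es_j-y_j|\le\eta$. Reject in the first case.
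3. Accept if the estimate of $\Gamma(a)$ is at most $\phi$. Otherwise reject.

On acceptance, $(x(a),\max\{\phi,\Gamma(a)\})$ lies in $\mathcal K$ and is within $\eta$ of the query in each coordinate.

On rejection, some point that close to the query lies outside $\mathcal K$. This is clear in step 1. In step 2, replace the coordinates preceding $j$ by those of $x(a)$. They determine the earlier appointments and force $x_j\ge\mathbb Ez_j>y_j$. In step 3, use $(x(a),\phi-\eta)$. Thus the procedure is a membership test with tolerance $\eta\sqrt M$.

**Recovering an itinerary.** Apply either oracle result. Move its output toward the center by the fraction $2\zeta/\varrho$. The $\zeta$-ball around the new point lies in $\mathcal K$. The test with $\eta=\zeta/M$ must therefore accept, and it returns $a\in\mathcal A$ with

$$
\Gamma(a)\le\Gamma^*+O(\zeta R/\varrho).
$$

There are at most $M$ distinct vectors $\lfloor a+U\mathbf 1\rfloor$. By Lemma 1, the best of them is feasible for (P°) and satisfies the same bound.

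**Fixed $N$.** By Lemma 1, it suffices to evaluate expectations at integer itineraries. Process services patient by patient, maintaining the joint distribution of the latest completion time at each station. There are $O(M^2D)^N$ states, and the probabilities have polynomial bit length. Exact evaluation thus takes polynomial time.

Let $Q$ be the product of the denominators of all input probabilities and scaled cost rates. Integer itineraries have costs in $Q^{-1}\mathbb Z$. Choose $\zeta$ so that the error above is less than $1/Q$. Then $\log(1/\zeta)$ is polynomial, and the deterministic method returns an exact optimum. This proves Theorem 3.

**Arbitrary $N$.** Use the randomized method, with $\zeta$ a small constant multiple of $\min\{\epsilon,1\}\varrho/R$. All required tolerances and error probabilities are inverse polynomial in $M$, $D$, and $1/\epsilon$. All simulated quantities are bounded by a polynomial in $M$ and $D$. By Hoeffding's inequality, polynomially many fresh samples suffice for each estimate, including the final comparison of the roundings. This proves Theorem 4. ∎

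### A.5. Proof of Proposition 1

In parts 1 and 2, let $T^1=0$ and $\delta_2^2=0$. Set $C_{W,2}=C>1$ and $C_{L,2}=C-1$, with all other rates zero. Lowering $a_1^2$ to its least attainable value preserves attainability and does not raise the cost. So it suffices to fix $a_1^2$ there and study $t=a_2^2$. Up to a constant, the cost is

$$
g(t)=C\,\mathbb E\max\{t,c_2^1,c_1^2\}-\mathbb E(t-c_2^1)^+ .
$$

1. Let $\delta_1^1\sim F$, $\delta_2^1=0$, and $\delta_1^2=1$. On an attainable interval $(l,l+1)$, the slope of $g$ is $CF(l-1)-F(l)$. Since $F$ is not log-concave, there is an $l$ with $F(l-1)>0$ for which we can choose
$$F(l)/F(l-1)<C<F(l+1)/F(l).$$
Then $l+1$ is a strict local maximum. The minima of $g$ on its two sides are local minima, attained at integers no larger than $D+1$. For two attainable integers $t_1<t_2$, the difference $g(t_2)-g(t_1)$ is a strictly increasing affine function of $C$. The two minimum values therefore differ for all but finitely many $C$.

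2. Let $\delta_1^1=0$, and let $(\delta_2^1,\delta_1^2)$ be uniform on $\{(1,1),(2,3),(3,2)\}$. Take $C=5/4$. The attainable range is $t\ge1$. The slopes of $g$ on $(1,2)$ and $(2,3)$ are $1/12$ and $-1/4$. Hence $t=1$ is a nonglobal local minimum.

3. Let $K=2$, $N=3$, and $(T^1,T^2,T^3)=(0,2,2)$. Set $\delta_2^2=1$ and $\delta_1^3=3$, with all other durations zero. Set $C_{W,2}=3$ and $C_I^2=C_R^2=1$, with all other rates zero. Take $a_2^2=t\in[0,2]$, $a_2^3=2$, and all other appointments zero. The cost is
$$t+3\big(3-\max\{2,t+1\}\big),$$
which equals $3$ at $t=0$ and $2$ at $t=2$. Every feasible itinerary near the one with $t=0$ has $s_2^3\ge3$ and $r_2^3\le2$, and so costs at least $3$. ∎

### A.6. Proof of Proposition 2

Let $J$ contain every service that has a predecessor. Then $x_j=\mathbb Es_j$ for all $j$, and each $\mathbb Ec_i$ is affine in $x$. For an integer $h\ge0$,

$$
\begin{aligned}
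(s_j-c_i-h)^+&=\max\{s_j,c_i+h\}-c_i-h,\\
(s_j-\max\{a_j,c_i\}-h)^+&=\max\{a_j,c_i,z_j-h\}-\max\{a_j,c_i\},\\
(s_j-a_j-h)^+&=\max\{a_j,z_j-h\}-a_j .
\end{aligned}
$$

The expectation of the first line is a member of the first family in (3), plus an affine function of $x$. The expectations of the other two lines belong to the second family.

Up to a constant, $\chi$ is a nonnegative sum of the functions $(\,\cdot-h)^+$. The same holds for $\psi$ up to an affine term, and $\mathbb E(s_j-c_i)$ is affine in $x$. The inequality of Theorem 1 therefore holds for all three costs.

Raising appointments to attainability leaves start times unchanged and increases none of these costs. The rest of the proof is the same as for Theorem 2. ∎
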